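# The Cluster Capacity of Random Fourier Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel *k*-means is often approximated by running *k*-means on $m$ random Fourier components. We ask how many clusters $m$ components can support, and find the exact exponent. If the best partition into $C$ clusters has average within-cluster similarity $g$, the critical number of components is $\ln C/\Lambda(g)$, where $\Lambda(g)=\sup_{y\ge0}\{y\sqrt g-\ln I_0(y)\}$ and $I_0$ is the modified Bessel function. We bound the fraction of points placed in spurious clusters, for every data set and every kernel that decreases along rays. The bound becomes non-trivial at this threshold and is asymptotically attained for the RBF kernel. For high-dimensional mixtures, we compute the limiting approximation error at every kernel width: each type of cluster is either recovered almost exactly or lost entirely. We also find the threshold beyond which no algorithm can find the clusters from the features.**

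***Keywords*-Kernel *k*-means, Random Fourier features, Rate-distortion theory, Phase transition**

## I. Introduction

Kernel *k*-means finds clusters that are not linearly separable, at the cost of an $n\times n$ kernel matrix. Chitta, Jin and Jain [1] avoid this cost by mapping the data to $m$ random Fourier components [2] and running ordinary *k*-means. They call this method RFF clustering, and state an approximation error of $O(1/\sqrt m)$.

The number of clusters $C$ does not appear in their bound. Yet the mapped points lie on an $m$-dimensional torus. Given enough centers, *k*-means can achieve a small error simply by tiling this torus, whether or not the points in a tile are similar. It is therefore natural to ask: *how many clusters can $m$ Fourier components support?*

Later work shows that polylogarithmically many components suffice for smooth kernels, with unspecified constants. We determine the constant in front of $\ln C$. Our approach compares the true clustering error with the error of the best tiling, which is given by Shannon's distortion-rate function of a random phase. We obtain three results:

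- For every data set, the expected fraction of points placed in spurious clusters is at most the ratio of these two errors, up to an arbitrarily small term. This ratio cannot be improved.
- For high-dimensional mixtures, the same comparison decides which clusters are recovered. The transition is all-or-nothing, and it rules out any vanishing error bound that is independent of $C$.
- For these mixtures, the limit for arbitrary algorithms is the mutual information of a phase-noise channel. RFF clustering reaches it when allowed to return more clusters.

Section II reviews earlier work, and Section III fixes the notation. Section IV gives the guarantee for arbitrary data, Section V gives the exact asymptotics, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

Random projections for Euclidean *k*-means were analyzed in [3]–[6]. Makarychev et al. [6] show that $O(\varepsilon^{-2}\log(C/\varepsilon))$ dimensions preserve the cost of every partition within a factor $1+\varepsilon$, and that this order is nearly optimal. For kernels, the Nyström method gives relative-error guarantees with data-dependent features whose number is polynomial in $C$ [7], [8].

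The preservation of kernel distances by Fourier features was studied in [9]–[11]. The closest result to ours is that of Cheng et al. [10]. They prove that $O(\varepsilon^{-2}\log^3(C/\varepsilon))$ components preserve all clustering costs when the kernel is analytic at the origin. Their relative-error guarantee is stronger than the ones we study, but it does not reach the regime $m=\Theta(\ln C)$, in which we find exact thresholds.

For Gaussian mixtures, Even et al. [12] determine up to constants when exact *k*-means recovers the clusters. Romanov et al. [13] show that the capacity of the Gaussian channel governs the learning of mixtures with exponentially many centers. We share their view of the centers as a random code. Lapidoth's analysis of nearest-neighbor decoding [14] is a precedent for a threshold that depends on a single moment of the noise. The term "all-or-nothing" is taken from [15].

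We use a change of measure to control adaptively chosen averages, as in [16], together with standard source coding and strong converse arguments [17]. The distortion-rate function of the uniform distribution on a sphere is known [18].

## III. Background

**Kernel *k*-means:** Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, and let $\kappa(\mathbf x,\mathbf y)=\kappa(\mathbf x-\mathbf y)$ be a continuous, real, positive-definite kernel with $\kappa(0)=1$. The *cohesion* of a set $S$ of data points is
$$g(S)=\frac1{|S|^2}\sum_{i,j\in S}\kappa(\mathbf x_i,\mathbf x_j).$$
A partition $U$ has objective $G(U)=\sum_{S\in U}\frac{|S|}{n}g(S)$, which is the trace objective of [1]. Its clustering error is $E(U)=1-G(U)$. We write $G^*$ and $E^*$ for the optimal values over partitions with at most $C$ clusters.

**Random Fourier Features:** Draw $W=(\mathbf w_1,\dots,\mathbf w_m)$ independently from the distribution satisfying $\mathbb E e^{\mathrm i\mathbf w^\top\mathbf u}=\kappa(\mathbf u)$. Writing each cosine and sine pair as a complex number, set
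$$\mathbf z(\mathbf x)=m^{-1/2}\big(e^{\mathrm i\mathbf w_1^\top\mathbf x},\dots,e^{\mathrm i\mathbf w_m^\top\mathbf x}\big).$$
Define $\widehat g$ and $\widehat E$ by replacing $\kappa$ with $\widehat\kappa(\mathbf x,\mathbf y)=\mathrm{Re}\langle\mathbf z(\mathbf x),\mathbf z(\mathbf y)\rangle$. If $\bar{\mathbf z}_S$ is the mean of the features in $S$, then $\widehat g(S)=\|\bar{\mathbf z}_S\|^2$, and $1-\widehat g(S)$ is their mean squared distance to $\bar{\mathbf z}_S$.

As in [1], we analyze a partition $\widehat U$ that minimizes $\widehat E$. The following elementary bound locates the regime of interest.

*Theorem 1:* With probability at least $1-\delta$, every partition $U$ with at most $C$ clusters satisfies
$$|\widehat E(U)-E(U)|\le\sqrt{2\ln(2C/\delta)/m}.$$

Thus $E(\widehat U)-E^*\to0$ whenever $m\gg\ln C$, for every shift-invariant kernel. It remains to understand a constant *rate* $R=(\ln C)/m$.

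**Quantizing a phase:** For $g\in(0,1)$, let $\nu_g$ be the distribution $\mathcal N(0,\ln(1/g))$ reduced modulo $2\pi$. Let $\nu_0$ be uniform. The distortion-rate function of $\nu_g$ is
$$D_g(R)=\min\big\{\mathbb E|e^{\mathrm i\theta}-V|^2:\ \theta\sim\nu_g,\ |V|\le1,\ I(\theta;V)\le R\big\},$$
where $I(\cdot\,;\cdot)$ is mutual information in nats. This function is continuous, positive, and strictly decreasing from $D_g(0)=1-g$ to zero.

The uniform case has a closed form (Lemma 1):
$$D_0(R)=1-\Lambda^{-1}(R),\qquad \Lambda(g)=\sup_{y\ge0}\{y\sqrt g-\ln I_0(y)\},\tag{1}$$
where $I_0(y)=\frac1{2\pi}\int_0^{2\pi}e^{y\cos\theta}d\theta$.

## IV. The Capacity of RFF Clustering

Call a cluster *$\gamma$-spurious* if its cohesion is at most $\gamma$. For small $\gamma$, almost all pairs in such a cluster are dissimilar. Let $F_\gamma(U)$ be the fraction of the data that $U$ places in $\gamma$-spurious clusters.

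We say that $\kappa$ *decreases along rays* if $\kappa(t\mathbf u)\le\kappa(\mathbf u)$ for all $\mathbf u$ and all $t\ge1$. The RBF, Laplacian, Cauchy and Matérn kernels have this property.

*Theorem 2:* Given $R>0$ and $\varepsilon,\delta\in(0,1/2)$, there is a $\gamma>0$, depending only on $R,\varepsilon,\delta$, with the following property. Take any kernel that decreases along rays, any data set, and any $m\ge\ln(C/\varepsilon)/R$. With probability at least $1-\delta$, every partition $U$ with at most $C$ clusters satisfies
$$F_\gamma(U)\le\frac{\widehat E(U)}{D_0(R)}+\varepsilon.\tag{2}$$
In particular,
$$\mathbb E F_\gamma(\widehat U)\le\frac{E^*}{D_0(R)}+\varepsilon+\delta.\tag{3}$$
For fixed $R$, one can take $\ln(1/\gamma)=O(\varepsilon^{-1}\ln(1/(\varepsilon\delta)))$.

The theorem is non-asymptotic, and does not depend on $n$, $d$, the kernel width or an eigengap. Since (2) holds for all partitions, it also applies to the output of a heuristic *k*-means solver. Its right-hand side is computed from the features alone.

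By (1), the ratio in (3) is below one exactly when $R<\Lambda(G^*)$. The critical number of components is therefore
$$m^*=\frac{\ln C}{\Lambda(G^*)}.$$
Equivalently, each additional component multiplies the number of supported clusters by $e^{\Lambda(G^*)}$. Table I lists some values.

Table I: The capacity of one Fourier component, evaluated from (1)

| Cohesion $g$ | 0.059 | 0.199 | 0.487 | 0.798 | 0.900 |
|---|---|---|---|---|---|
| $\Lambda(g)$ | 0.06 | 0.21 | 0.57 | 1.16 | 1.54 |
| $e^{\Lambda(g)}$ | 1.06 | 1.23 | 1.77 | 3.20 | 4.68 |

The next section shows that the whole bound (3), including its threshold, is sharp.

## V. Asymptotic Analysis

In this section, $\kappa(\mathbf u)=\exp(-\|\mathbf u\|^2/2)$ and $m\to\infty$. Other kernel widths are obtained by rescaling the data.

### A. Data sets

Fix a background similarity $b\in[0,1)$ and finitely many cohesion values $g_\tau\in(b,1)$. A sequence of data sets is *block data* if the following hold.

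- There are $C$ classes, each of size between $n/(2C)$ and $2n/C$.
- Each class has a type $\tau$, and the fraction of points of type $\tau$ tends to $p_\tau>0$.
- Uniformly over $i\ne j$, the value $\kappa(\mathbf x_i,\mathbf x_j)$ is $g_\tau+o(1)$ within a class of type $\tau$, and $b+o(1)$ between classes.

For example, take orthonormal vectors $\mathbf e_k,\mathbf f_i$, and place point $i$ of class $k$ at
$$\mathbf x_i=\sqrt{\ln(g_\tau/b)}\,\mathbf e_k+\sqrt{\ln(1/g_\tau)}\,\mathbf f_i.\tag{4}$$
For $b=0$, replace the first coefficient by any sequence tending to infinity. Gaussian mixtures with Gaussian centers and the corresponding variances also qualify, with high probability, when $d\gg\ln n$. When $b=0$, the classes may be arranged arbitrarily, as long as they are far apart.

### B. Baseline algorithms

We compare RFF clustering with exact kernel *k*-means. We also compare it with arbitrary algorithms whose only input is the feature matrix $H=[\mathbf z(\mathbf x_1),\dots,\mathbf z(\mathbf x_n)]$.

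### C. Parameters

We assume $(\ln C)/m\to R\in(0,\infty)$. RFF clustering is run with $C'\ge C$ clusters, where $(\ln C')/m\to R'<\infty$ and $n/C'\to\infty$. The usual choice is $C'=C$.

The *share* $\phi_i$ of point $i$ is the fraction of its output cluster that belongs to its own class. A share is *bounded away from zero* if $\lim_{\eta\downarrow0}\limsup_m\Pr(\phi<\eta)=0$.

### D. Results

**Clustering accuracy**

*Theorem 3:* On block data, let $\phi$ be the share of a uniformly random point of type $\tau$.

(a) If $D_{g_\tau}(R'-R)>D_b(R')$, then $\phi\to0$ in probability.

(b) If $D_{g_\tau}(R'-R)<D_b(R')$, then $\phi$ is bounded away from zero. If also $R'=R$, then $\phi\to1$ in probability.

(c) If $C'=C$ and no $g_\tau$ equals $1-D_b(R)$, then, in probability,
$$E(\widehat U)-E^*\longrightarrow\sum_{\tau:\ g_\tau<1-D_b(R)}p_\tau\,(g_\tau-b).$$

With $C'=C$, the number $1-D_b(R)$ is thus a resolution limit. Points of more cohesive classes end up in almost pure clusters. Less cohesive classes are scattered completely.

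*Corollary 1:* Fix $R,\gamma,\varepsilon>0$ and $E_0\in(0,1)$. There are data sets with $(\ln C)/m\to R$ and $E^*\le E_0$ on which RFF clustering with $C$ clusters satisfies
$$F_\gamma(\widehat U)\ge\min\{1,E_0/D_0(R)\}-\varepsilon$$
with probability tending to one.

Theorem 3 also shows that Theorem 2 of [1] cannot hold uniformly in $C$. By the triangle inequality, the quantity bounded there is at least $(\sqrt{G^*}-\sqrt{G(\widehat U)})^2$. For a single type with $g<1-D_b(R)$, this tends to $(\sqrt g-\sqrt b)^2>0$. The proof in [1] omits the factor $\sqrt C$, the Frobenius norm of a rank-$C$ projection. The eigengap theorem of [1] concerns a different regime, since its hypothesis forces $m=\Omega(C^2)$.

**Comparison with arbitrary algorithms**

Consider a single type $g$. Let $\alpha\sim\nu_{b/g}$ and $\xi\sim\nu_g$ be independent, so that $\theta=\alpha+\xi\sim\nu_b$. Here $\alpha$ represents the phase of a class center and $\theta$ the phase of a member. With $h$ denoting differential entropy, define
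$$M=I(\alpha;\theta)=h(\nu_b)-h(\nu_g).$$

*Theorem 4:* (a) If $R<M$, then for all sufficiently large $R'$, the share of a random point under RFF clustering is bounded away from zero.

(b) If $R>M$, consider the data (4) with independent uniform class labels and $n\ge m^2C$. For every algorithm that maps $H$ to a partition with $o(n)$ clusters, the expected average share tends to zero.

The data in (b) are block data with probability tending to one, by the Chernoff bound. For $b=0$, both $M$ and $\Lambda(g)$ equal $g+O(g^2)$ as $g\to0$, and both equal $\frac12\ln\frac{2\pi}{e(1-g)}+o(1)$ as $g\to1$. At these extremes, RFF clustering is asymptotically optimal already with $C'=C$.

## VI. Conclusions

We have determined the rate at which Fourier components support clusters. Real structure must be found when the true clustering error is below the error of tiling the feature torus. On high-dimensional mixtures, it is lost entirely when the inequality is reversed.

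Two limitations remain. For arbitrary data, Theorem 2 guarantees only cohesion above a small constant, and we do not know the exact worst-case value of $E(\widehat U)-E^*$ at a given rate. Also, Theorem 3 concerns partitions whose feature-space error is optimal up to $o(1)$. We do not know whether an efficient solver has the same threshold.

## APPENDIX

We use the chain rule, data processing, convexity and weak lower semicontinuity for the relative entropy $\mathrm{KL}$ [17]. We also use the Donsker–Varadhan inequality: for bounded $f$,
$$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f.\tag{5}$$

### QUANTIZING A UNIFORM PHASE

*Lemma 1:* The function $\Lambda$ is an increasing convex bijection from $[0,1)$ to $[0,\infty)$, and (1) holds.

*Proof:* The function $A=I_0'/I_0$ increases from $0$ to $1$. The supremum defining $\Lambda(t)$ is attained where $A(y)=\sqrt t$, so $\Lambda'(t)=y/(2A(y))$.

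Let $j_k$ be the positive zeros of $J_0$. The product formula $I_0(y)=\prod_k(1+y^2/j_k^2)$ gives $A(y)/y=\sum_k2/(y^2+j_k^2)$. Hence $\Lambda'$ is positive and increasing. Also $\Lambda(0)=0$, and $\Lambda(t)\to\infty$ as $t\to1$ because $e^{-y}I_0(y)\to0$.

For a feasible $V$, put $v=\mathbb E[e^{\mathrm i\theta}\mid V]$. The distortion is at least $1-\mathbb E|v|^2$. Apply (5) to the conditional law of $\theta$, with $f=y\cos(\theta-\arg v)$. This gives $R\ge\mathbb E\Lambda(|v|^2)\ge\Lambda(\mathbb E|v|^2)$.

For equality, choose $y$ with $A(y)^2=\Lambda^{-1}(R)$. Take $\alpha$ uniform, give $\theta$ conditional density proportional to $e^{y\cos(\theta-\alpha)}$, and set $V=A(y)e^{\mathrm i\alpha}$. ∎

### PROOFS OF THEOREMS

**Proof of Theorem 1**

Let $\Delta_{ij}=\widehat\kappa(\mathbf x_i,\mathbf x_j)-\kappa(\mathbf x_i,\mathbf x_j)$ and $t=\sqrt{2m\ln(2C/\delta)}$. Hoeffding's lemma gives $\mathbb Ee^{\pm t\Delta_{ij}}\le e^{t^2/(2m)}$. By Markov's inequality, with probability at least $1-\delta$,
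$$n^{-2}\sum_{i,j}(e^{t\Delta_{ij}}+e^{-t\Delta_{ij}})\le(2/\delta)e^{t^2/(2m)}.$$
Given $U$, let $Q$ put mass $1/(n|S|)$ on each ordered pair in a cluster $S$. Its relative entropy from the uniform law on pairs is $\sum_S\frac{|S|}n\ln\frac n{|S|}\le\ln C$. Inequality (5) yields
$$t|\widehat E(U)-E(U)|=t|\mathbb E_Q\Delta|\le\ln(2C/\delta)+t^2/(2m).$$
Dividing by $t$ gives the result. ∎

**Proof of Theorem 2**

Put $t_R=\Lambda^{-1}(R)$, $\beta=\Lambda'(t_R)$ and $\psi=\beta t_R-R$. By convexity, $\psi=\sup_t\{\beta t-\Lambda(t)\}\ge0$. Let $L\ge2$ be the smallest integer such that
$$\frac{\beta+\ln(2L^2/\delta)}{\beta L}\le\varepsilon D_0(R),$$
and set $\gamma=e^{-2\beta L}$. This has the stated size. Define
$$\Phi(\theta_1,\dots,\theta_L)=\exp(\beta L|v|^2),\qquad v=\frac1L\sum_{l=1}^Le^{\mathrm i\theta_l}.$$

*Step 1: independent uniform phases.* Legendre duality gives $\ln I_0(y)=\sup_{0\le\rho<1}\{y\rho-\Lambda(\rho^2)\}$ for $y\ge0$. Since $2u\rho-u^2\le\rho^2$, we get $\ln I_0(2\beta u)-\beta u^2\le\psi$ for all $u\ge0$.

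Divide $[-1,1]^2\subset\mathbb C$ into $L^2$ equal squares. One of their centers $c$ satisfies $|v-c|^2\le2/L^2\le1/L$. Therefore
$$\Phi\le e^\beta\sum_c\exp\big(\beta L(2\,\mathrm{Re}\,\bar cv-|c|^2)\big).$$
For independent uniform phases, the term indexed by $c$ has mean $(I_0(2\beta|c|)e^{-\beta|c|^2})^L\le e^{L\psi}$. So the mean of $\Phi$ is at most $L^2e^{\beta+L\psi}$.

*Step 2: points from a spurious cluster.* Let $X=(X_1,\dots,X_L)$ consist of independent uniform points of a set $S$. We claim that every nonzero $a\in\mathbb Z^L$ satisfies
$$\mathbb E_X\,\kappa\Big(\sum_la_lX_l\Big)\le\sqrt{g(S)}.\tag{6}$$
Choose $l$ with $a_l\ne0$ and condition on the other points. The argument of $\kappa$ is then $a_l(X_l-\mathbf u)$ for a fixed $\mathbf u$. Since $\kappa$ is even and decreases along rays, its value is at most $\kappa(X_l-\mathbf u)$.

The mean of $\kappa(X_l-\mathbf u)$ is the inner product, in the kernel's Hilbert space, of the center of $S$ with the unit vector $\kappa(\mathbf u,\cdot)$. That center has norm $\sqrt{g(S)}$, which proves (6).

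Write $\Phi(\mathbf w;X)=\Phi(\mathbf w^\top X_1,\dots,\mathbf w^\top X_L)$ and $N(X)=\mathbb E_{\mathbf w}\Phi(\mathbf w;X)$. The function $\Phi$ is the exponential of a trigonometric polynomial with nonnegative coefficients. Its Fourier coefficients are therefore nonnegative, and they sum to $\Phi(0)=e^{\beta L}$. If $g(S)\le\gamma$, Step 1 and (6) give
$$\mathbb E_XN(X)\le L^2e^{\beta+L\psi}+e^{\beta L}\sqrt\gamma\le2L^2e^{\beta+L\psi}.\tag{7}$$

*Step 3: all partitions at once.* Let $P$ be uniform on $L$-tuples of data points, and set
$$Z=\mathbb E_{X\sim P}\prod_{j=1}^m\frac{\Phi(\mathbf w_j;X)}{N(X)}.$$
Since $\mathbb E_WZ=1$, we have $Z\le1/\delta$ with probability at least $1-\delta$. Fix such a $W$, and any $U$. Put $p=F_\gamma(U)$. If $p<\varepsilon$ there is nothing to prove, so assume $p\ge\varepsilon$.

Define $Q$ by choosing a spurious cluster $S$ with probability $|S|/(np)$ and drawing $X$ from $S^L$. Its density relative to $P$ is $(n/|S|)^{L-1}/p$. The choice of $S$ has entropy at most $\ln C$, so
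$$\mathrm{KL}(Q\|P)\le L\ln(C/p)\le LmR.$$
Moreover, $\sum_j\ln\Phi(\mathbf w_j;X)=\beta Lm\|L^{-1}\sum_l\mathbf z(X_l)\|^2$, whose mean given $S$ is at least $\beta Lm\,\widehat g(S)$. Inequalities (5) and (7), with Jensen's inequality, give
$$\beta Lm\,\mathbb E_Q\widehat g(S)\le LmR+\ln(1/\delta)+m\big(\beta+L\psi+\ln(2L^2)\big).$$
Since $R+\psi=\beta t_R$, it follows that $\mathbb E_Q\widehat g(S)\le t_R+\varepsilon D_0(R)$. Hence
$$\widehat E(U)\ge p\,(1-\mathbb E_Q\widehat g(S))\ge(p-\varepsilon)D_0(R).$$
This is (2). If $U^*$ is optimal for the true kernel, then $\mathbb E\widehat E(\widehat U)\le\mathbb E\widehat E(U^*)=E^*$, which gives (3). ∎

**Proof of Theorem 3**

We need two lemmas for the RBF kernel. The first shows that sets without internal structure cannot beat the distortion-rate function, even when they are chosen after seeing $W$.

*Lemma 2:* Fix $g\in[0,1)$ and $R\ge0$. For each $m$, divide the data into deterministic blocks $B$, with deterministic base points $\mathbf c_B$. Let $\mathcal S$ be a family of disjoint sets, depending on $W$, each contained in a block. Assume that, uniformly over $W$ and $S\in\mathcal S$ with $S\subseteq B$:

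(i) $\ln(|B|/|S|)\le m(R+o(1))$.

(ii) If $g=0$, then $g(S)\to0$. If $g>0$, independent uniform points $X_1,X_2\in S$ satisfy $\|X_1-\mathbf c_B\|^2\to\ln(1/g)$ and $\langle X_1-\mathbf c_B,X_2-\mathbf c_B\rangle\to0$ in probability.

Then
$$\mathbb E\sum_{S\in\mathcal S}\frac{|S|}n\big[\widehat g(S)-1+D_g(R)\big]_+\to0.$$

*Proof:* Suppose the expectation is at least $a_0>0$ along a subsequence. Keep only the sets with a positive term, and let $p=\mathbb E\sum_{S\in\mathcal S}|S|/n\ge a_0$.

Define a law $Q$ on $(W,S)$ by weighting the original law of $W$ by $\mathbf 1\{S\in\mathcal S\}|S|/(np)$. Given $(W,S)$, draw $X_1,X_2,\dots$ independently from $S$. Then
$$\mathbb E_Q\widehat g(S)\ge1-D_g(R)+a_0.\tag{8}$$

Fix $L$ and write $X=(X_1,\dots,X_L)$. As a reference law, choose a block with probability $|B|/n$ and draw $X$ from $B^L$, independently of $W$. The density of $Q_{W,X}$ relative to this law is $(|B|/|S|)^{L-1}/p$. Let $P_{\mathbf w}$ be the law of one frequency. The chain rule and the independence of the frequencies give
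$$\sum_{j=1}^m\mathbb E_Q\,\mathrm{KL}(Q_{\mathbf w_j\mid X}\|P_{\mathbf w})\le m\big((L-1)R+o(1)\big).$$

Let $q_{m,L}$ be the law of the angles $\theta_l=\mathbf w_J^\top(X_l-\mathbf c_B)$, $l\le L$, with $J$ uniform in $\{1,\dots,m\}$. Let $r_{m,L}$ be their law when $\mathbf w_J$ is replaced by an independent frequency. By convexity and data processing,
$$\mathrm{KL}(q_{m,L}\|r_{m,L})\le(L-1)R+o(1).$$
The Fourier coefficient of $r_{m,L}$ at $a\ne0$ is $\mathbb E_Q\kappa(\sum_la_l(X_l-\mathbf c_B))$. It tends to $g^{\|a\|^2/2}$, by (ii) when $g>0$ and by (6) when $g=0$. Thus $r_{m,L}\to\nu_g^{\otimes L}$ weakly.

By compactness, along a further subsequence each $q_{m,L}$ converges to a law $q_L$. These are the marginals of an exchangeable sequence $\theta_1,\theta_2,\dots$. Lower semicontinuity gives $\mathrm{KL}(q_L\|\nu_g^{\otimes L})\le(L-1)R$. The case $L=1$ shows that $\theta_1\sim\nu_g$. The general case then reads
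$$\sum_{l=1}^{L-1}I(\theta_{l+1};\theta_1,\dots,\theta_l)\le(L-1)R.$$
By exchangeability the terms are non-decreasing in $l$. As $L$ is arbitrary, each is at most $R$.

Consequently $V=l^{-1}\sum_{k\le l}e^{\mathrm i\theta_k}$ is a feasible reproduction of $e^{\mathrm i\theta_{l+1}}$, and
$$D_g(R)\le\mathbb E|e^{\mathrm i\theta_{l+1}}-V|^2=(1+1/l)\big(1-\mathbb E\cos(\theta_1-\theta_2)\big).$$
Since $\mathbb E\cos(\theta_1-\theta_2)=\lim\mathbb E_Q\widehat g(S)$, letting $l\to\infty$ contradicts (8). ∎

*Lemma 3:* Let $(\ln N)/m\to R\ge0$, and fix $g\in[0,1)$. For any base point $\mathbf c$, there is a random set of at most $N$ centers whose expected squared distance to $\mathbf z(\mathbf x)$ is at most $D_g(R)+o(1)$. This holds uniformly over all $\mathbf x$ if $g=0$, and over all $\mathbf x$ with $\|\mathbf x-\mathbf c\|^2=\ln(1/g)+o(1)$ if $g>0$.

*Proof:* Shannon's source coding theorem [17] gives $N$ words that reproduce $m$ independent copies of $e^{\mathrm i\theta}$, $\theta\sim\nu_g$, with mean distortion at most $D_g(R)+o(1)$. For $R=0$, one word suffices. Scale the words by $m^{-1/2}$.

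If $g=0$, rotate each coordinate by an independent uniform angle. If $g>0$, rotate coordinate $j$ by $\mathbf w_j^\top\mathbf c$. The relative phases are then independent with law $\nu_g$, provided that $\|\mathbf x-\mathbf c\|^2=\ln(1/g)$ in the second case. Small deviations are covered by $\mathbb E\|\mathbf z(\mathbf x)-\mathbf z(\mathbf x')\|^2\le\|\mathbf x-\mathbf x'\|^2$. ∎

We now prove the theorem. Put $d_\tau=D_{g_\tau}(R'-R)$ and $d_\circ=D_b(R')$.

*Step 1: geometry.* Let $\mathbf c_k$ be the mean of class $k$, and $\mathbf c$ the overall mean. A centered Gram matrix is the double centering of the matrix $-\frac12\|\mathbf x_i-\mathbf x_j\|^2=\ln\kappa(\mathbf x_i,\mathbf x_j)$. Hence, uniformly within a class of type $\tau$,
$$\langle\mathbf x_i-\mathbf c_k,\mathbf x_j-\mathbf c_k\rangle=\mathbf 1\{i=j\}\ln(1/g_\tau)+o(1).$$
If $b>0$, we likewise have $\|\mathbf x_i-\mathbf c\|^2=\ln(1/b)+o(1)$, and $\langle\mathbf x_i-\mathbf c,\mathbf x_j-\mathbf c\rangle=o(1)$ between classes.

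For distinct classes of types $\tau$ and $\tau'$, $\|\mathbf c_k-\mathbf c_{k'}\|^2$ tends uniformly to $\ln(g_\tau g_{\tau'}/b^2)\in(0,\infty]$.

*Step 2: an upper bound on the optimum.* Set aside $\lceil C/m\rceil$ classes, which hold $o(n)$ points. By Lemma 3, give each remaining class its own $\lfloor C'/C\rfloor$ centers. Also give all points a common set of $\lceil C/m\rceil\lfloor C'/C\rfloor$ centers. This uses at most $C'$ centers, so
$$\mathbb E\widehat E(\widehat U)\le\sum_\tau p_\tau\min\{d_\tau,d_\circ\}+o(1).\tag{9}$$

*Step 3: a matching lower bound.* Take any sequence $\eta\to0$ with $\eta\ge\max\{1/m,\sqrt{C'/n}\}$. In each output cluster $S$, call an intersection with a class a *pure piece* if it has at least $\eta|S|$ points. The rest of $S$ is its *mixed piece*.

Discard clusters smaller than $\sqrt\eta\,n/C'$ and mixed pieces smaller than $\sqrt\eta\,|S|$. This removes at most $2\sqrt\eta\,n$ points.

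Each remaining pure piece has size at least $\eta^{3/2}n/C'\to\infty$. For each type, Lemma 2 applies to these pieces with the classes as blocks and parameters $(g_\tau,R'-R)$.

Each remaining mixed piece has size at least $\eta n/C'$, and no class makes up more than a fraction $\sqrt\eta$ of it. Lemma 2 applies to these pieces with a single block and parameters $(b,R')$.

For a piece $T$, let $d_T=d_\tau$ if it is pure of type $\tau$, and $d_T=d_\circ$ if it is mixed. Let $S(T)$ be its cluster. Decomposing the variance within each cluster gives
$$\widehat E(\widehat U)\ge\sum_T\frac{|T|}n\Big(1-\widehat g(T)+\|\bar{\mathbf z}_T-\bar{\mathbf z}_{S(T)}\|^2\Big).$$
By Lemma 2, the negative parts of $1-\widehat g(T)-d_T$ have vanishing expected weighted sum. Comparison with (9) shows that both of the following nonnegative quantities tend to zero:
$$\mathbb E\,\frac1n\sum_T\sum_{i\in T}\big(d_T-\min\{d_{\tau(i)},d_\circ\}\big),\tag{10}$$
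$$\mathbb E\sum_T\frac{|T|}n\Big(|1-\widehat g(T)-d_T|+\|\bar{\mathbf z}_T-\bar{\mathbf z}_{S(T)}\|^2\Big).\tag{11}$$

If $d_\tau>d_\circ$, then (10) places almost all points of type $\tau$ in mixed pieces, where $\phi<\eta$. This proves (a).

If $d_\tau<d_\circ$, then (10) gives $\Pr(\phi<\eta)\to0$. Since $\eta$ may tend to zero arbitrarily slowly, $\phi$ is bounded away from zero.

*Step 4: purity when $R'=R$.* Now $d_\tau=1-g_\tau$. For a pure piece $T$ in class $k$ of type $\tau$,
$$\|\bar{\mathbf z}_T-\sqrt{g_\tau}\,\mathbf z(\mathbf c_k)\|^2=\widehat g(T)-g_\tau-\frac{2\sqrt{g_\tau}}{|T|}\sum_{i\in T}\big(\widehat\kappa(\mathbf x_i,\mathbf c_k)-\sqrt{g_\tau}\big).$$
For every $i$ in class $k$, the variable $\widehat\kappa(\mathbf x_i,\mathbf c_k)$ has mean $\sqrt{g_\tau}+o(1)$ and variance at most $1/m$. Together with (11), this shows that the expected weighted sum of the left-hand side vanishes.

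By Markov's inequality, there is a sequence $\zeta\to0$ such that all but an expected $o(n)$ points lie in *good* pieces. These are the pieces for which $|1-\widehat g(T)-d_T|$, $\|\bar{\mathbf z}_T-\bar{\mathbf z}_{S(T)}\|$ and, if $T$ is pure, $\|\bar{\mathbf z}_T-\sqrt{g_\tau}\,\mathbf z(\mathbf c_k)\|$ are all at most $\zeta$.

Two good pieces of one cluster have means within $2\zeta$ of each other. For large $m$, a good pure piece with $d_\tau<d_\circ$ therefore cannot share a cluster with a good mixed piece: the squared norms of their means approach the different values $1-d_\tau$ and $1-d_\circ$.

Two good pure pieces in one cluster would force $\|\mathbf z(\mathbf c_k)-\mathbf z(\mathbf c_{k'})\|=O(\zeta)$ for some $k\ne k'$. By Step 1, the angle $\theta=\mathbf w^\top(\mathbf c_k-\mathbf c_{k'})$ has uniformly bounded density modulo $2\pi$. Hence, for a constant $c_1$,
$$\Pr\big(\|\mathbf z(\mathbf c_k)-\mathbf z(\mathbf c_{k'})\|\le t\big)\le e^m\Big(\mathbb Ee^{-|1-e^{\mathrm i\theta}|^2/t^2}\Big)^m\le(c_1t)^m.$$
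A union bound over $C^2=e^{O(m)}$ pairs excludes this event, with probability tending to one.

So a good pure piece $T$ with $d_\tau<d_\circ$ is the only good piece of its cluster $S$. The quantity $\sum_{i\in T}(1-\phi_i)$ is at most $|S\setminus T|$, and these sizes have expected total $o(n)$. This proves $\phi\to1$ and completes (b).

*Step 5: the error.* Every partition with at most $C$ clusters satisfies
$$G(U)=\frac1n\sum_i\big(b+(g_{\tau(i)}-b)\phi_i\big)+o(1),$$
since the diagonal entries contribute at most $C/n$. Thus $G^*\to\sum_\tau p_\tau g_\tau$, and (c) follows from (a) and (b). ∎

**Proof of Corollary 1**

Use block data with $b=0$ and two types $g_1<1-D_0(R)<g_2$. By Theorem 3, $G(\widehat U)\to p_2g_2$. The almost pure clusters of type 2 hold a fraction $p_2+o(1)$ of the data, and already contribute $p_2g_2+o(1)$. The other clusters therefore have average cohesion tending to zero, and $F_\gamma(\widehat U)\ge p_1-o(1)$ in probability.

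Also, $E^*\to p_1(1-g_1)+p_2(1-g_2)$. Take $g_1$ close to $1-D_0(R)$ and $g_2$ close to one. Then $p_1$ can be chosen arbitrarily close to $\min\{1,E_0/D_0(R)\}$ while this limit stays below $E_0$. ∎

**Proof of Theorem 4**

(a) Let $V$ attain $D_b(R')$, and be conditionally independent of $\alpha$ given $\theta$. Then
$$R'\ge I(\theta;V)=I(\alpha;V)+I(\theta;V\mid\alpha)\ge I(\alpha;V)+I(\xi;Ve^{-\mathrm i\alpha}).$$
As $R'\to\infty$, we have $V\to e^{\mathrm i\theta}$ in mean square. Lower semicontinuity gives $\liminf I(\alpha;V)\ge M>R$.

For large $R'$, the variable $Ve^{-\mathrm i\alpha}$ thus reproduces $e^{\mathrm i\xi}$ with distortion $D_b(R')$, at a rate strictly below $R'-R$. Since $D_g$ is strictly decreasing, $D_g(R'-R)<D_b(R')$. Theorem 3(b) applies.

(b) Reveal to the algorithm the phases $\alpha_{kj}$ of the first term of (4), for every class $k$. Given these and $H$, the labels are independent. Identify each $\nu$ with its density, and put
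$$\ell_k(\boldsymbol\theta)=\prod_{j=1}^m\frac{\nu_g(\theta_j-\alpha_{kj})}{\nu_b(\theta_j)}.$$
Consider a point with label $y$ and phase vector $\boldsymbol\theta$. Let $\pi$ be its largest posterior label probability. For every $t>0$,
$$\mathbb E\pi=\frac1C\,\mathbb E\int\max_k\ell_k\,d\nu_b^{\otimes m}\le\Pr(\ell_y(\boldsymbol\theta)>t)+\frac tC.$$
The law of large numbers gives $m^{-1}\ln\ell_y(\boldsymbol\theta)\to M$. For $b=0$, this holds whatever the law of the $\alpha_{kj}$. Taking $t=e^{m(M+R)/2}$ shows that $\mathbb E\pi\to0$.

Conditionally on the revealed information, point $i$ has the same label as any given other point with probability at most $\pi_i$. The expected average share of a partition with $C'$ clusters is therefore at most $\mathbb E\pi+C'/n\to0$. ∎

## REFERENCES

[1] R. Chitta, R. Jin, and A. K. Jain, "Efficient kernel clustering using random Fourier features," in *Proceedings of the International Conference on Data Mining*, 2012.

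[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *Advances in Neural Information Processing Systems*, vol. 20, 2007.

[3] C. Boutsidis, A. Zouzias, and P. Drineas, "Random projections for k-means clustering," *Advances in Neural Information Processing Systems*, vol. 23, 2010.

[4] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu, "Dimensionality reduction for k-means clustering and low rank approximation," in *Proceedings of the Symposium on Theory of Computing*, 2015.

[5] L. Becchetti, M. Bury, V. Cohen-Addad, F. Grandoni, and C. Schwiegelshohn, "Oblivious dimension reduction for k-means: Beyond subspaces and the Johnson-Lindenstrauss lemma," in *Proceedings of the Symposium on Theory of Computing*, 2019.

[6] K. Makarychev, Y. Makarychev, and I. Razenshteyn, "Performance of Johnson-Lindenstrauss transform for k-means and k-medians clustering," in *Proceedings of the Symposium on Theory of Computing*, 2019.

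[7] C. Musco and C. Musco, "Recursive sampling for the Nyström method," *Advances in Neural Information Processing Systems*, vol. 30, 2017.

[8] S. Wang, A. Gittens, and M. W. Mahoney, "Scalable kernel k-means clustering with Nyström approximation: Relative-error bounds," *Journal of Machine Learning Research*, vol. 20, 2019.

[9] D. Chen and J. M. Phillips, "Relative error embeddings of the Gaussian kernel distance," in *Proceedings of the International Conference on Algorithmic Learning Theory*, 2017.

[10] K. Cheng, S. H.-C. Jiang, L. Wei, and Z. Wei, "On the relative error of random Fourier features for preserving kernel distance," in *Proceedings of the International Conference on Learning Representations*, 2023.

[11] S. Dutta and K. Dutta, "Low-dimensional embeddings for Gaussian kernels on manifolds," arXiv:2609.15179, 2026.

[12] B. Even, C. Giraud, and N. Verzelen, "Computation-information gap in high-dimensional clustering," in *Proceedings of the Conference on Learning Theory*, 2024.

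[13] E. Romanov, T. Bendory, and O. Ordentlich, "On the role of channel capacity in learning Gaussian mixture models," in *Proceedings of the Conference on Learning Theory*, 2022.

[14] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Transactions on Information Theory*, vol. 42, no. 5, 1996.

[15] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proceedings of the Conference on Learning Theory*, 2019.

[16] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proceedings of the International Conference on Artificial Intelligence and Statistics*, 2016.

[17] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[18] A. Dytso and M. Cardone, "Uniform distribution on (n−1)-sphere: Rate-distortion under squared error distortion," in *Proceedings of the International Symposium on Information Theory*, 2024.
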